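# A short proof of a corrected perturbation bound for early SIR epidemics in large populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melikechi et al. proposed an approximate formula for the least distance between an SIR trajectory and the trajectories obtained by moving its parameters a distance $\epsilon$. Their derivation combines Taylor expansions with numerical evidence. We prove a precise version from one comparison inequality and the convexity of an ellipse. It holds for fixed rates and fixed $\epsilon$ below the growth rate, up to any fixed fraction $\kappa<1$ of the peak time, as the initial infected proportion tends to zero. In this regime the formula is asymptotically exact for perturbations that preserve the growth rate, and it gives the least distance up to an explicit constant. The constant is sharp and smaller than $1$, so the original statement is false if read as an asymptotic equality. The same inequality bounds the errors in the accompanying type II error formulas for Gaussian observations.

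**Keywords:** SIR model, practical identifiability, perturbation bound, hypothesis testing

## 1 Introduction

The SIR model of Kermack and McKendrick [1] follows the susceptible, infected and removed proportions of a population through the equations

$$
\frac{ds}{dt}=-\beta si,\qquad \frac{di}{dt}=\beta si-\gamma i,\qquad \frac{dr}{dt}=\gamma i,\qquad s+i+r=1. \tag{1}
$$

While almost everyone is susceptible, infections grow at a rate close to $\delta=\beta-\gamma$. Two parameter pairs with the same $\delta$ therefore look alike at first, although the epidemics they predict may end very differently.

The resulting difficulty in recovering parameters from noisy data is called a lack of *practical identifiability*. It is surveyed in [2] and studied computationally in [3, 4]. Sauer et al. [5] examine it by linearizing the early dynamics. Baek et al. [6] prove Cramér–Rao bounds for learning an unknown population size. Hossain and Alam [7] bound the information in early incidence data for a fractional SIR model.

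Our subject is the two main results of Melikechi, Young, Tang, Bowman, Dunson and Johndrow [8]. Their Approximation 1 concerns times up to $80\%$ of the peak time. It says that the least change in $(s_t,i_t)$ caused by a parameter perturbation of size $\epsilon$ is approximately

$$
B_t=\frac{\epsilon}{\delta\sqrt2}\,(e^{\delta t}-1)\,i_0, \tag{2}
$$

and that the minimizing perturbations lie approximately along the line of slope $1$. Their Approximation 2 gives corresponding formulas for the type II error of the likelihood ratio test. The derivation of (2) computes a Jacobian and makes two Taylor approximations, and the time cutoff comes from a numerical study of sixteen configurations. The rigorous error bound in [8] is at least of the order of $B_t$, so it does not justify (2). We know of no later proof.

The goal of this article is a short, complete proof that needs no Jacobian, Taylor expansion or numerical input. The linearized trajectories are rays, which reduces the minimization to plane geometry. A perturbed trajectory that ends near the true one has used few susceptibles, so its linearization is automatically accurate.

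The approximations in [8] are stated without error terms, so a proof must supply them. We let $i_0\to0$ with the rates and $\epsilon<\delta$ fixed, and we cover all directions and all times up to any fixed fraction $\kappa<1$ of the peak time. The least distance is then **not** asymptotically equal to $B_t$ in general, so that reading of Approximation 1 cannot be proved. We prove the statement with the best constant valid over this time range.

The linearization is taken from [5, 8]. Our comparison inequality is an elementary Grönwall-type estimate, essentially the order-one case of [7, Proposition 5.5]. More detailed studies of the peak time appear in [9, 10]. We prove every estimate that we use.

## 2 Statistical model

We keep the setting of [8]. The population has size $N$, and the initial state $x_0=(s_0,i_0)$ satisfies $s_0+i_0=1$ and $0<i_0<1$. The number of new infections on day $t$ is $\Delta_t=N(s_{t-1}-s_t)$, and the data are

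$$
Y_t=p\Delta_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma_t^2)\ \text{independent},\qquad t=1,\dots,T. \tag{3}
$$

The reporting rate $p>0$ and the noise levels $\sigma_t>0$ are known, and they are the same under both hypotheses in any test below.

Two noise models are singled out in [8]. *Case 1* is $\sigma_t=N\sigma$. *Case 2*, which is preferred there, is $\sigma_t=N\sigma i_t$, where we compute $i_t$ under the null hypothesis. Before the peak, both satisfy

$$
\sigma_t\ \text{is nondecreasing and}\ \ \sigma_te^{-\delta t}\ \text{is nonincreasing}. \tag{4}
$$

## 3 Results

### 3.1 Perturbation bound for trajectories

Fix $\theta=(\beta,\gamma)$ with $\beta>\gamma>0$, and fix $0<\epsilon<\delta$. Write $\varphi_t=(s_t,i_t)$ for the solution of (1) and $t_*$ for the time at which $i_t$ is largest. For $\omega\in[0,2\pi)$ put

$$
\theta_\epsilon(\omega)=(\beta_\epsilon,\gamma_\epsilon)=\theta+\epsilon(\cos\omega,\sin\omega),\qquad f(\omega)=\cos\omega-\sin\omega,\qquad \delta_\epsilon=\delta+\epsilon f(\omega).
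$$

A superscript $\epsilon$ marks a quantity computed at $\theta_\epsilon(\omega)$ from the same $x_0$. We call $\pi/4$ and $5\pi/4$, the zeros of $f$, the *diagonal directions*. The distance of interest is

$$
D_t(\omega)=\|\varphi_t^\epsilon-\varphi_t\|,
$$

in the Euclidean norm.

Fix $\kappa\in(0,1)$; the value in [8] is $0.8$. Set

$$
b=\frac{\epsilon}{\sqrt2},\qquad k=\frac{\delta}{\sqrt{(\beta+b)^2+\delta^2}},\qquad L=\log\frac1{i_0},\qquad q=L\,i_0^{\,1-\kappa}.
$$

Limits are taken as $i_0\to0$, for example with $i_0=1/N$ and $N\to\infty$. Thus $q\to0$. Unless stated otherwise, implied constants depend only on $\beta,\gamma,\epsilon,\kappa$.

**Theorem 1.** *Fix $\beta>\gamma>0$, $0<\epsilon<\delta$ and $0<\kappa<1$. The following hold for all sufficiently small $i_0$, uniformly in $0<t\le\kappa t_*$.*

*(a) In both diagonal directions, $D_t(\omega)=(1+O(q))B_t$.*

*(b) The least distance satisfies*

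$$
(k-O(q))\,B_t\ \le\ \inf_\omega D_t(\omega)\ \le\ (1+O(q))\,B_t .
$$

*(c) Every $\omega$ with $D_t(\omega)\le1.05B_t$, and hence every minimizer, satisfies $|f(\omega)|\le 3/(\delta t)$.*

*(d) The constant $k$ is sharp: if also $t\to\infty$, then $\inf_\omega D_t(\omega)/B_t\to k$.*

The whole proof is in Appendix A. At $t=0$ both $D_t$ and $B_t$ vanish. Since $|f(\omega)|=\sqrt2\,|\sin(\omega-\pi/4)|$, part (c) places the minimizers within $O(1/t)$ of the diagonal directions. Outside these two shrinking windows, $B_t$ itself is a lower bound.

### 3.2 Hypothesis testing

Consider the test of $\theta$ against $\theta_\epsilon(\omega)$ at a fixed level $\alpha\in(0,1)$, using the data (3). By the Neyman–Pearson lemma [11], the likelihood ratio test has the smallest type II error among tests of this level. Denote that error by $\mathcal E_2(\omega)$. With $\Phi$ the standard normal distribution function, define

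$$
\Psi(x)=1-\Phi\big(\Phi^{-1}(\alpha)+x\big),\qquad \|v\|_\sigma=p\Big(\sum_{t=1}^T\frac{v_t^2}{\sigma_t^2}\Big)^{1/2},\qquad g(x)=\frac{x}{1-e^{-x}},
$$

where $g(0)=1$. Two substitutes for $\Delta_t$ are used in [8]:

$$
\widetilde\Delta_t=\frac{Ni_0\beta e^{\delta t}}{g(\delta)},\qquad \widehat\Delta_t=Ni_0\beta e^{\delta t}.
$$

The exact and approximate separations of the hypotheses are

$$
d=\|\Delta^\epsilon-\Delta\|_\sigma,\qquad d_1=\|\widetilde\Delta^\epsilon-\widetilde\Delta\|_\sigma,\qquad d_2=\|\widehat\Delta^\epsilon-\widehat\Delta\|_\sigma .
$$

In this notation, Approximation 2 of [8] says that $\mathcal E_2\approx\Psi(d_1)\approx\Psi(d_2)$ and that the diagonal directions approximately maximize $\mathcal E_2$. To state the errors, put $W=\|\widetilde\Delta\|_\sigma$, $W^\epsilon=\|\widetilde\Delta^\epsilon\|_\sigma$ and

$$
\rho_t=\min\{1,\ (1+\beta t)(1-s_t)\}. \tag{5}
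$$

**Theorem 2.** *(a) For all $i_0$, $T$ and $\sigma_t$, and all $\epsilon>0$ and $\omega$ with $\beta_\epsilon>0$, we have $\mathcal E_2(\omega)=\Psi(d)$ and*

$$
|d-d_1|\le\rho_TW+\rho_T^\epsilon W^\epsilon,\qquad |d_1-d_2|\le\delta d_1+\epsilon|f(\omega)|W^\epsilon. \tag{6}
$$

*Divided by $\sqrt{2\pi}$, these bounds also control $|\mathcal E_2-\Psi(d_1)|$ and $|\Psi(d_1)-\Psi(d_2)|$.*

*For the remaining parts, assume the hypotheses of Theorem 1, with $i_0$ sufficiently small and $1\le T\le\kappa t_*$.*

*(b) In both diagonal directions, $d=(1+O(q))\,bW/\beta$ and $\mathcal E_2=\Psi(bW/\beta)+O(q)$, uniformly in the noise levels. The last constant also depends on $\alpha$.*

*(c) Under (4), every $\omega$ with $\mathcal E_2(\omega)\ge\mathcal E_2(\pi/4)$, and hence every maximizer, satisfies $|f(\omega)|=O(1/T)$.*

*(d) In Case 2 with $p$ and $\sigma$ fixed, $\mathcal E_2(\omega)-\Psi(d_1)\to0$ uniformly in $\omega$ and $T$.*

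*(e) In Case 2 with $T\ge2$, there is $c=c(\beta,\gamma,\epsilon,\kappa)>0$ such that*

$$
\Psi\big(d(\pi/4)\big)\le\sup_\omega\mathcal E_2(\omega)\le\Psi\big(c\,d(\pi/4)\big).
$$

The proof is in Appendix C. In the diagonal directions $d_2=g(\delta)d_1$. Thus the passage from $d_1$ to $d_2$ relies on a small daily growth rate, and its relative error does not vanish with $i_0$.

### 3.3 Illustration: the constants are necessary

Since $\beta>\delta$, we always have $k<1/\sqrt2$. For the four examples in [8] the values are as follows.

| $(\beta,\gamma,\epsilon)$ | $(.21,.14,.03)$ | $(.21,.07,.03)$ | $(.42,.07,.06)$ | $(1.68,.14,.1)$ |
|---|---|---|---|---|
| $k$ | $0.29$ | $0.52$ | $0.60$ | $0.66$ |

The loss has a simple cause. Changing the growth rate by an amount of order $1/t$ rescales the displacement at time $t$ by a constant factor, and this can cancel part of the change in $\beta$.

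A fixed grid of directions eventually misses the effect. By Theorem 1(a) and (c), the minimum of $D_t/B_t$ over any fixed finite set containing $\pi/4$ tends to $1$ as $i_0\to0$ and $t\to\infty$ with $t\le\kappa t_*$. This is consistent with the plots in [8], which use 90 directions.

Two related claims in [8] also need qualification. One is that (2) approximates the least distance in the $s$ coordinate alone. The other is that $\mathcal E_2(\pi/4)\approx\sup_\omega\mathcal E_2(\omega)$.

**Proposition 1.** *Assume the hypotheses of Theorem 1, with $i_0$ sufficiently small.*

*(a) For each $0<t\le\kappa t_*$, some direction has $s_t^\epsilon=s_t$. In particular, $\sup_\omega\mathcal E_2(\omega)=1-\alpha$ when $T=1$, however small the noise.*

*(b) In Case 2, let $T\to\infty$ with $T\le\kappa t_*$, and choose $\sigma$ so that $d(\pi/4)=1$. Then $\sup_\omega\mathcal E_2(\omega)-\mathcal E_2(\pi/4)$ has a positive lower limit.*

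The proof is in Appendix D. It follows that Theorem 2(e) fails for $T=1$ and cannot hold with $c=1-o(1)$.

## 4 Discussion

The qualitative conclusion of [8] holds for the nonlinear model in our regime. Once $t$ is large, the least visible perturbations nearly preserve the growth rate, and their effect has the order of $B_t$. The diagonal directions are not exactly the worst ones, so the inverse problem is somewhat harder than the formulas in [8] suggest. The $80\%$ cutoff plays no special role in the limit, since any $\kappa<1$ works.

Our asymptotic estimates have two limitations. Their constants are not uniform as $\epsilon\to0$. Convergence is also slow near the cutoff: $q\approx0.64$ when $\kappa=0.8$ and $i_0=10^{-7}$. Theorem 1 therefore does not certify the numerical accuracy reported in [8] for particular population sizes. The bounds (6) and Proposition 2 below do hold at every population size. The latter improves the linearization error bound of [8], which was posed there as an open question.

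## Appendix A Proof of Theorem 1

Setting $s=1$ on the right of (1) gives a linear system. Its solution moves along a ray:

$$
\widetilde\varphi_t=(\widetilde s_t,\widetilde\iota_t)=x_0+i_0G_t(\delta)\,(-\beta,\delta),\qquad G_t(\delta)=\int_0^te^{\delta u}\,du. \tag{A1}
$$

Thus $\widetilde\iota_t=i_0e^{\delta t}$ and $B_t=b\,i_0G_t(\delta)$. Put $\widetilde D_t(\omega)=\|\widetilde\varphi^\epsilon_t-\widetilde\varphi_t\|$.

The assumption $\epsilon<\delta$ gives $\gamma<\beta_\epsilon<2\beta$. It does not force $\gamma_\epsilon$ or $\delta_\epsilon$ to be positive, so the first lemma allows either sign.

**Lemma 1.** *Let $\beta>0$ and $\gamma\in\mathbb R$, and define $\rho_t$ by (5). For $0\le u\le v\le t$,*

$$
(1-\rho_t)(\widetilde s_u-\widetilde s_v)\le s_u-s_v\le\widetilde s_u-\widetilde s_v, \tag{A2}
$$

$$
\|\varphi_t-\widetilde\varphi_t\|\le\rho_t\sqrt{\beta^2+\max\{\beta^2,\delta^2\}}\ i_0G_t(\delta). \tag{A3}
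$$

*Proof.* Both $s$ and $i$ are positive, $s$ decreases, and (1) gives

$$
\frac{i_u}{\widetilde\iota_u}=\exp\Big(-\beta\int_0^u(1-s_w)\,dw\Big). \tag{A4}
$$

For $u\le t$ this ratio lies between $1-\beta t(1-s_t)$ and $1$. Hence $y=\widetilde\iota_u-i_u$ and $x=\widetilde\iota_u-s_ui_u=y+(1-s_u)i_u$ satisfy

$$
0\le y\le x\le\rho_t\,\widetilde\iota_u .
$$

The derivative of $\widetilde\varphi_u-\varphi_u$ is $(-\beta x,\ \beta x-\gamma y)$, and its second entry lies between $\beta x$ and $\delta x$. Integrating gives both claims. ∎

**Lemma 2.** *For fixed $\beta>\gamma>0$, we have $t_*=L/\delta+O(1)$. Consequently, for $t\le\kappa t_*$,*

$$
t=O(L),\qquad i_0e^{\delta t}=O(i_0^{1-\kappa}),\qquad \rho_t=O(q). \tag{A5}
$$

*Proof.* By (A2),

$$
1-s_u\le i_0+\beta i_0G_u(\delta)\le(\beta/\delta)\,i_0e^{\delta u}. \tag{A6}
$$

For small $i_0$, the function $i$ increases until $s=\gamma/\beta$. So $1-s_{t_*}=\delta/\beta$, and (A6) gives $t_*\ge L/\delta-O(1)$.

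At time $\tau=L/\delta$, (A4) and (A6) give $i_\tau\ge e^{-\beta^2/\delta^2}$. If $t_*>\tau$, then $1\ge r_{t_*}\ge\gamma(t_*-\tau)\,i_\tau$. Thus $t_*\le\tau+O(1)$. This bound and (A6) give (A5). ∎

**Lemma 3.** *For all $t>0$ and all $\omega$, $\widetilde D_t(\omega)\ge kB_t$.*

*Proof.* Let $\eta=(\beta,\delta)$ and $\eta_\epsilon=(\beta_\epsilon,\delta_\epsilon)$. By (A1),

$$
\frac{\widetilde D_t(\omega)}{B_t}=\frac{\|\lambda\eta_\epsilon-\eta\|}{b},\qquad \lambda=\frac{G_t(\delta_\epsilon)}{G_t(\delta)}>0. \tag{A7}
$$

We must show that $\lambda\eta_\epsilon$ avoids the open disc $V$ of radius $kb$ about $\eta$.

The point $\eta_\epsilon$ lies on the boundary of the open convex set

$$
U=\{\eta+(a,h):\ a^2+(a-h)^2<\epsilon^2\}.
$$

This set contains the open segment between the points $P_\pm=(\beta\pm b,\delta)$. It also contains $V$, because $kb<\epsilon/2$ and $a^2+(a-h)^2\le3(a^2+h^2)$. The line through $0$ and $P_\pm$ is at distance $b\delta/\|P_\pm\|\ge kb$ from $\eta$. So $V$ lies in the open cone spanned by $P_-$ and $P_+$.

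Suppose $\lambda\eta_\epsilon\in V$. The ray from $0$ through $\eta_\epsilon$ then meets the open segment $P_-P_+$ at a point $Q\in U$. On this ray, the points $Q$, $\eta_\epsilon$, $\lambda\eta_\epsilon$ have the positive heights $\delta$, $\delta_\epsilon$, $\lambda\delta_\epsilon$. Since $G_t$ is increasing, $\lambda-1$ has the sign of $\delta_\epsilon-\delta$. Hence $\eta_\epsilon$ lies between $Q$ and $\lambda\eta_\epsilon$. Convexity gives $\eta_\epsilon\in U$, a contradiction. ∎

*Proof of Theorem 1.* We first show that

$$
\min\{D_t,\widetilde D_t\}\le2B_t\quad\Longrightarrow\quad |D_t-\widetilde D_t|\le\|\varphi_t^\epsilon-\widetilde\varphi_t^\epsilon\|+\|\varphi_t-\widetilde\varphi_t\|=O(q)B_t. \tag{A8}
$$

Whichever distance is at most $2B_t$, comparing first coordinates and using the upper bound in (A2) gives

$$
s_0-s_t^\epsilon\le s_0-\widetilde s_t+2B_t=(\beta/b+2)B_t .
$$

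As $B_t\le i_0e^{\delta t}$, (A5) yields $\rho_t^\epsilon=O(q)$. The lower bound in (A2), applied at $\theta_\epsilon(\omega)$, then gives $i_0G_t(\delta_\epsilon)=O(B_t)$. Applying (A3) to both parameter values proves (A8).

(a) In the diagonal directions, $\lambda=1$ and $\eta_\epsilon=P_\pm$. So $\widetilde D_t=B_t$, and (A8) applies.

(b) The upper bound follows from (a). For the lower bound we may assume $D_t\le2B_t$, and then it follows from (A8) and Lemma 3.

(c) Since $1.05<3\sqrt2/4$, (A8) gives $\widetilde D_t\le(3\sqrt2/4)B_t\le(3\epsilon/(4\delta))\,i_0e^{\delta t}$ for small $i_0$. The second coordinate of $\widetilde\varphi_t^\epsilon-\widetilde\varphi_t$ is $i_0e^{\delta t}(e^{\epsilon tf(\omega)}-1)$. Therefore

$$
|e^{\epsilon tf(\omega)}-1|\le\frac{3\epsilon}{4\delta}<\frac34 .
$$

The inequality $|\log z|\le4|z-1|$ for $z\ge1/4$ now gives $|f(\omega)|\le3/(\delta t)$.

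(d) The point nearest to $\eta$ on the line through $0$ and $P_+$ is $e^aP_+$ for some real $a$, since $\eta\cdot P_+>0$. Its distance from $\eta$ is $kb$. For large $t$, choose $\omega\to\pi/4$ with $\epsilon f(\omega)=a/t$. Then $\eta_\epsilon\to P_+$ and

$$
\lambda=\frac{\delta}{\delta+a/t}\cdot\frac{e^{\delta t+a}-1}{e^{\delta t}-1}\to e^a .
$$

By (A7) and (A8), $D_t(\omega)/B_t\to k$. Together with (b), this proves (d). ∎

## Appendix B The linearization error

**Proposition 2.** *For any perturbation with $\beta,\beta_\epsilon>0$ and $\gamma,\gamma_\epsilon\ge0$, and for all $i_0$ and $t\ge0$,*

$$
|D_t-\widetilde D_t|\le\Big(\rho_t^\epsilon\sqrt{2\beta_\epsilon^2+\gamma_\epsilon^2}\ G_t(\delta_\epsilon)+\rho_t\sqrt{2\beta^2+\gamma^2}\ G_t(\delta)\Big)i_0 .
$$

*Proof.* Use the triangle inequality and (A3), noting that $\delta^2\le\beta^2+\gamma^2$ for nonnegative rates. ∎

Replacing $\rho_t$ and $\rho_t^\epsilon$ by $1$ recovers Proposition 1 of [8]. That result is also proved by integrating the difference of the two vector fields. The gain here comes from keeping the factor supplied by (A4).

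## Appendix C Proof of Theorem 2

(a) The vector with entries $(Y_t-p\Delta_t)/\sigma_t$ is standard Gaussian under the null. Under the alternative it is shifted by a vector of length $d$. If $d>0$, the likelihood ratio increases with the projection onto the direction of that shift. The projection is $\mathcal N(0,1)$ under the null and $\mathcal N(d,1)$ under the alternative. The test rejects above $-\Phi^{-1}(\alpha)$, so $\mathcal E_2=\Psi(d)$. If $d=0$, the two laws agree, and every test of size $\alpha$ has type II error $1-\alpha=\Psi(0)$.

Since $\widetilde\Delta_t=N(\widetilde s_{t-1}-\widetilde s_t)$, (A2) gives

$$
(1-\rho_T)\widetilde\Delta_t\le\Delta_t\le\widetilde\Delta_t\qquad(1\le t\le T), \tag{C1}
$$

and likewise at $\theta_\epsilon(\omega)$. The first bound in (6) follows from the triangle inequality.

The function $g(x)=1/\int_0^1e^{-xu}du$ increases, while $g(x)-x=g(-x)$ decreases. So $g$ is $1$-Lipschitz, and the second bound follows from

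$$
\widehat\Delta^\epsilon-\widehat\Delta=g(\delta)(\widetilde\Delta^\epsilon-\widetilde\Delta)+\big(g(\delta_\epsilon)-g(\delta)\big)\widetilde\Delta^\epsilon .
$$

Finally, $|\Psi'|\le1/\sqrt{2\pi}$.

(b) In the diagonal directions $\widetilde\Delta^\epsilon=(1\pm b/\beta)\widetilde\Delta$, so $d_1=bW/\beta$ and $W^\epsilon\le2W$. By (A2) and (A5), both $\rho_T$ and $\rho_T^\epsilon$ are $O(q)$. Thus (6) gives $d=(1+O(q))d_1$. The estimate for $\mathcal E_2$ follows because $x\Psi'(x)$ is bounded.

For the remaining parts we use an analogue of (A8). Under (4),

$$
\min\{d,d_1\}\le LW\quad\Longrightarrow\quad|d-d_1|=O(L^3q)\,W=o(W). \tag{C2}
$$

Indeed, in either case (C1) gives $\|\Delta^\epsilon\|_\sigma\le(L+1)W$. By (4), $W\le p\sqrt T\,\widetilde\Delta_T/\sigma_T$. The Cauchy–Schwarz inequality and $\sigma_t\le\sigma_T$ then give

$$
N(s_0-s_T^\epsilon)=\sum_{t=1}^T\Delta_t^\epsilon\le\frac{\sqrt T\,\sigma_T}{p}\|\Delta^\epsilon\|_\sigma\le(L+1)\,T\,\widetilde\Delta_T .
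$$

By (A5), $\rho_T^\epsilon=O(L^2q)$. So (C1) gives $W^\epsilon=O(LW)$, and (6) proves (C2).

We also write $h=\epsilon f(\omega)$ and

$$
\Big(\frac{d_1}{W}\Big)^2=\sum_{t=1}^Tw_t\,(Ae^{ht}-1)^2,\qquad A=\frac{\beta_\epsilon\, g(\delta)}{\beta\, g(\delta_\epsilon)},\qquad w_t=\Big(\frac{p\widetilde\Delta_t}{\sigma_tW}\Big)^2. \tag{C3}
$$

Here $\log A=O(1)$, and the weights sum to $1$. Under (4) they are nondecreasing. In Case 2, (A4) and (A5) give $i_t=(1+O(q))\,i_0e^{\delta t}$, so

$$
w_t=\frac{1+O(q)}{T},\qquad W=(1+O(q))\frac{p\beta\sqrt T}{\sigma g(\delta)}. \tag{C4}
$$

(c) As $\Psi$ is strictly decreasing, $d(\omega)\le d(\pi/4)$. Part (b) and (C2) give $d_1/W\le b/\beta+o(1)$. The days $t>T/2$ carry at least half the weight in (C3), so one of them satisfies

$$
|Ae^{ht}-1|\le\epsilon/\beta+o(1).
$$

Since $\epsilon/\beta<1$, taking logarithms gives $ht=O(1)$. Hence $|f(\omega)|=O(1/T)$.

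(d) Here constants may also depend on $p$ and $\sigma$. By (C4), $W$ is bounded away from $0$ and is $O(\sqrt L)$. If $\min\{d,d_1\}\le LW$, then (C2) gives $|d-d_1|=O(L^{7/2}q)\to0$. Otherwise both $\Psi(d)$ and $\Psi(d_1)$ are at most $\Psi(LW)\to0$.

(e) Put $x=d_1/W$ and $m=\lfloor T/2\rfloor\ge T/3$. By (C3) and (C4),

$$
\sum_{t=1}^{2m}(Ae^{ht}-1)^2\le2Tx^2\le6mx^2 .
$$

So for some $t\le m$, both $Ae^{ht}$ and $Ae^{h(t+m)}$ are within $3x$ of $1$. If $x\le1/6$, their logarithms are $O(x)$. Subtracting gives $hm=O(x)$, and then $\log A=O(x)$.

It follows that $\delta_\epsilon-\delta$ and $\beta_\epsilon-\beta$ are both $O(x)$, so $\epsilon=O(x)$. Thus $x$ is bounded below by a positive constant for every $\omega$. By (C2) the same is true of $d/W$. Part (b) now gives $d(\omega)\ge c\,d(\pi/4)$, and the claim follows since $\Psi$ decreases. ∎

## Appendix D Proof of Proposition 1

(a) By (A1) and (A8), $s_t^\epsilon-s_t$ equals $-(1+O(q))B_t$ at $\omega=\pi/4$ and $(1+O(q))B_t$ at $\omega=5\pi/4$. It is continuous in $\omega$, so it vanishes in between. When $t=T=1$, this direction has $d=0$.

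(b) Let $\nu=b/\beta$. For a fixed real $a$, choose $\omega\to\pi/4$ with $h=a/T$. Then $A\to1+\nu$, and (C2)–(C4) give

$$
\Big(\frac{d(\omega)}{W}\Big)^2\to F(a)=\int_0^1\big((1+\nu)e^{au}-1\big)^2\,du .
$$

We have $F(0)=\nu^2$ and $F'(0)=\nu(1+\nu)>0$. Hence $F(a)<\nu^2$ for some $a<0$. By Theorem 2(b), $d(\omega)/d(\pi/4)$ then tends to $\sqrt{F(a)}/\nu<1$. Since $d(\pi/4)=1$,

$$
\mathcal E_2(\omega)-\mathcal E_2(\pi/4)\to\Psi\big(\sqrt{F(a)}/\nu\big)-\Psi(1)>0. \qquad ∎
$$
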